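# A cubic law for the bias of Chatterjee's graph-based correlation coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azadkia, Chen and Han (2025) showed that the nearest neighbor (NN) correlation coefficient of Azadkia and Chatterjee (2021) has bias $O(n^{-2/d})$ in dimension $d\ge2$, provided that the conditional distribution is smooth and the covariate density is Lipschitz. We ask how much smoothness the density really needs, and find that the answer is one third of a derivative. We (i) bound the bias through the *cube* of the $L^3$ modulus of continuity of the density; (ii) expand the bias for densities with jumps or with Hölder exponent above $1/3$; and (iii) determine the exponent of the worst-case bias over Hölder classes. The threshold $1/3$ is sharp. In dimension three, a Hölder condition on the density guarantees the central limit theorem without bias correction exactly when its exponent exceeds $1/6$.

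## 1 Introduction

The rank correlation of Chatterjee (2021) estimates the dependence measure of Dette et al. (2013), which ranges from 0 under independence to 1 under functional dependence. Azadkia and Chatterjee (2021) extended it to $d$-dimensional covariates using the NN graph. Their statistic is asymptotically normal around its mean (Lin and Han, 2022), so its use for inference depends on the size of its bias.

Azadkia, Chen and Han (2025) proved that this bias is $O(n^{-2/d}+n^{-1})$ for a Lipschitz density, and expanded it for a smoother density on a $C^2$ domain. Their argument follows the analysis of matching estimators by Viel et al. (2025); see also Abadie and Imbens (2006, Theorem 2). It bounds the mean displacement from a point to its NN at each location separately. For an $\alpha$-Hölder density, that method gives $n^{-(1+\alpha)/d}$, which suggests that the Lipschitz condition is needed.

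This article shows that the true rate is $n^{-(1+3\alpha)/d}+n^{-2/d}$, and contributes in two directions. First, we prove that the terms of the displacement that are linear or quadratic in the increments of the density cancel across locations. The rate $n^{-2/d}$ therefore holds for every $\alpha\ge1/3$, and also for densities of bounded variation. In the resulting expansion, the known boundary term becomes a special case of a surface term that is cubic in small jumps of the density.

Second, we prove that the cubic term does not cancel. For each $\alpha\le1/3$, one fixed distribution exhibits it at all large sample sizes. If the conditional distribution is only $\beta$-Hölder, the worst-case bias for $d\ge3$ is of order
$$n^{-\min\{2,\ 2\beta,\ \alpha+\beta,\ 1+3\alpha\}/d},$$
up to a logarithm on one segment of parameters.

The exponent $1/3$ arises as it does in Onsager's (1949) criterion for energy conservation in ideal fluids, and we borrow two ideas from that subject. One is to express a flux through three increments (Constantin et al., 1994; Duchon and Robert, 2000). The other is to prove sharpness with lacunary series of resonant frequencies (Eyink, 1994; Cheskidov et al., 2008). The flux in our problem initially contains only two increments. A reflection symmetry of the NN ball supplies the third.

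**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm of $L^p(\mathbb R^d)$, and $Q=[0,1]^d$. The ball $B(x,r)$ has volume $v_dr^d$, $\sigma$ is surface measure on $\mathbb S^{d-1}$, and $\mathcal H^{d-1}$ is Hausdorff measure. For a function $h$ on $\mathbb R^d$, put
$$\Delta_zh(x)=h(x+z)-h(x),\qquad \omega_p(h,r)=\sup_{\|z\|\le r}\|\Delta_zh\|_p,\qquad \bar h_r(x)=\frac1{v_dr^d}\int_{B(x,r)}h .$$
The symbols $\wedge$ and $\vee$ denote minimum and maximum. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants.

## 2 Chatterjee's NN graph-based correlation coefficient

We first fix the sampling model and recall what is known.

**Assumption 2.1.** The pairs $(X_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. The law $\mu$ of $Y$ has no atoms, and $X$ has a Lebesgue density $f$.

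Let $G_x(t)=\mathrm P(Y\ge t\mid X=x)$. Let $R_i$ be the rank of $Y_i$ and $N(i)$ the index of the NN of $X_i$. The dependence measure and its estimator are
$$T=6\int\mathrm E[G_X(t)^2]\,d\mu(t)-2,\qquad \hat T_n=\frac6{n^2-1}\sum_{i=1}^nR_i\wedge R_{N(i)}-\frac{2n+1}{n-1}.$$

**Theorem 2.1** (Lin and Han, 2022, Theorem 1.1 and Proposition 1.2). *Under Assumption 2.1, if $Y$ is not almost surely a function of $X$, then $n^{1/2}(\hat T_n-\mathrm E[\hat T_n])\to N(0,\sigma_T^2)$ in distribution for some $\sigma_T^2\in(0,\infty)$.*

We use this theorem only in Corollary 4.1, to turn statements about the bias into limit laws.

Among later developments, Gao et al. (2026) compute $\sigma_T^2$ and treat the conditional coefficient. Viel (2026) extends the bias bounds for matching to unbounded supports under local Hölder conditions. Other work changes the estimator, by regression adjustment (Azadkia et al., 2025, Section 4), by cross-fitting (Dette and Han, 2026), or, for matching, by local polynomials (Holzmann and Meister, 2024). Our results describe when the bias makes such a change necessary.

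## 3 Bias analysis

The starting point is the following representation (Lin and Han, 2022; Azadkia et al., 2025, Section 3). We reprove it because we need its remainder to be uniform over distributions.

**Lemma 3.1.** *Under Assumption 2.1, $\mathrm E[\hat T_n]-T=6L+O(n^{-1})$ with an absolute constant, where*
$$L=\int\mathrm E\big[G_{X_1}(t)\{G_{X_{N(1)}}(t)-G_{X_1}(t)\}\big]\,d\mu(t).$$

Let $\mathcal X$ be the support of $X$, and set $f=0$ outside $\mathcal X$. The next assumption requires no smoothness of $f$.

**Assumption 3.1.**

(i) There is a jointly measurable, $[0,1]$-valued version of $G_x(t)$ that is $C^2$ in $x\in\mathbb R^d$, with gradient and Hessian bounded uniformly in $x$ and $t\in\operatorname{supp}(\mu)$.

(ii) The set $\mathcal X$ is compact and $f$ is bounded. For some $\mathfrak p>0$, we have $\mathrm P(X\in B(x,r))\ge\mathfrak pv_dr^d$ whenever $x\in\mathcal X$ and $0<r\le\operatorname{diam}\mathcal X$.

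Part (i) is the condition used by Azadkia et al. (2025). Part (ii) holds, for example, when $f$ is bounded away from zero and infinity on a bounded Lipschitz domain.

**Theorem 3.1** (Bias rate). *Under Assumptions 2.1 and 3.1,*
$$\big|\mathrm E[\hat T_n]-T\big|\lesssim n^{-1}+n^{-2/d}+n^{-1/d}\,\omega_3(f,n^{-1/d})^3 .$$

If $f$ is $\alpha$-Hölder on a Lipschitz domain, then $\omega_3(f,r)^3\lesssim r^{3\alpha}+r$. If $f$ has bounded variation, then $\omega_3(f,r)^3\lesssim\omega_1(f,r)\lesssim r$. More generally, the rate $n^{-2/d}+n^{-1}$ holds whenever $f$ lies in the Besov space $B^{1/3}_{3,\infty}(\mathbb R^d)$.

For an expansion, we separate the jumps of $f$ from its continuous roughness.

**Assumption 3.2.** We have $f=gb$ almost everywhere, where $g$ is bounded and uniformly continuous on $\mathbb R^d$, and $b\in BV(\mathbb R^d)$ is bounded.

A continuous density on a compact Lipschitz domain qualifies, with $b=\mathbb 1_{\mathcal X}$. Let $J$ be the jump set of $b$ and $\nu$ its unit normal. Let $b^\pm$ be the traces of $b$ on $J$, with $\nu$ pointing to the $+$ side, and put $f^\pm=gb^\pm$. Define
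$$\mathfrak A(x)=\int G_x(t)\nabla_xG_x(t)\,d\mu(t),\quad \mathfrak B(x)=\int G_x(t)\nabla_x^2G_x(t)\,d\mu(t),\quad \mathfrak E(x)=\int\|\nabla_xG_x(t)\|^2d\mu(t),$$
so that $\operatorname{div}\mathfrak A=\mathfrak E+\operatorname{Tr}\mathfrak B$. For $d\ge3$, let
$$\kappa_d=\frac{\Gamma(1+2/d)}{d\,v_d^{2/d}},\qquad \mathfrak M(a,a')=\int_a^{a'}u^{-2/d}\,du-(a'-a)\Big(\frac{a+a'}2\Big)^{-2/d},\qquad \mathfrak M(0,0)=0,$$
and
$$\mathfrak C=-3\kappa_d\left\{\int f^{1-2/d}\Big(\mathfrak E+\frac{d+2}{d-2}\operatorname{div}\mathfrak A\Big)dx+d\int_J\mathfrak M(f^-,f^+)\,\mathfrak A\cdot\nu\,d\mathcal H^{d-1}\right\}.$$

**Theorem 3.2** (Bias expansion). *Let $d\ge3$. Under Assumptions 2.1, 3.1 and 3.2, if $\omega_\infty(g,r)=o(r^{1/3})$ as $r\downarrow0$, then*
$$\mathrm E[\hat T_n]-T=\mathfrak C\,n^{-2/d}+o(n^{-2/d}).$$

The constant contains no derivative of $f$. The function $\mathfrak M$ is the error of the midpoint rule, so it is cubic in a small jump between positive values. The theorem covers domains with corners, such as the cube, and needs no Hölder condition on the Hessian of $G$.

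**Remark 3.1.** For a smooth density on a smooth domain, take $J=\partial\mathcal X$, $f^-=0$, and $\nu$ the inward normal. Integration by parts gives
$$\mathfrak C=6\kappa_d\int_{\mathcal X}f^{1-2/d}\Big(\nabla\log f\cdot\mathfrak A+\frac12\operatorname{Tr}\mathfrak B\Big)dx+3d\kappa_d(2^{2/d}-1)\int_{\partial\mathcal X}f^{1-2/d}\,\mathfrak A\cdot\nu\,d\mathcal H^{d-1}.$$
This agrees with the value of $6L$ computed in the proof of Theorem 3.2 of Azadkia et al. (2025). The constants $\mathfrak C_1$ and $\mathfrak C_3$ in the statement of that theorem are printed with the opposite sign.

## 4 Bias lower bounds

### 4.1 A fixed distribution

The next theorem shows that neither result of Section 3 holds with less Hölder smoothness.

**Theorem 4.1** (Sharpness). *Let $d\ge3$ and $0<\alpha\le1/3$. There is a distribution satisfying Assumptions 2.1, 3.1 and 3.2 such that:*

*(i) $\mathcal X=Q$, and on $Q$ the density $f$ is $\alpha$-Hölder with values in $[1/2,3/2]$;*

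*(ii) $G_x(t)$ is infinitely differentiable in $x$, and $Y$ has a conditional density given $X$;*

*(iii) for all sufficiently large $n$,*
$$\mathrm E[\hat T_n]-T-\mathfrak C\,n^{-2/d}\asymp n^{-(1+3\alpha)/d}.$$

Thus the rate $n^{-2/d}$ can fail when $\alpha<1/3$. At $\alpha=1/3$ the rate holds, but the expansion can fail.

**Corollary 4.1.** *Suppose that Assumptions 2.1 and 3.1 hold and that $Y$ is not almost surely a function of $X$. For $d\in\{3,4\}$, suppose also that $\mathcal X$ is a Lipschitz domain on which $f$ is $\alpha$-Hölder.*

*(i) If $d\le2$, or if $d=3$ and $\alpha>1/6$, then $n^{1/2}(\hat T_n-T)\to N(0,\sigma_T^2)$ in distribution.*

*(ii) If $d=4$ and $\alpha>1/3$, then $n^{1/2}(\hat T_n-T)\to N(\mathfrak C,\sigma_T^2)$ in distribution.*

*(iii) Let $d\in\{3,4\}$. At $\alpha=(d-2)/6$, the corresponding limit above fails for some distribution. For every smaller $\alpha>0$, there is a distribution for which $n^{1/2}(\hat T_n-T)\to\infty$ in probability.*

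### 4.2 Hölder classes

We now allow $G$ to be rough as well. For $0<\beta\le1$, let $\|h\|_{C^\beta}$ be the sum of $\|h\|_\infty$ and the $\beta$-Hölder constant of $h$. For $1<\beta\le2$, let $\|h\|_{C^\beta}=\|h\|_\infty+\|\nabla h\|_{C^{\beta-1}}$.

Fix a sufficiently large constant $A$, depending on $d,\alpha,\beta$. Let $\mathcal P_{\alpha,\beta}$ consist of the distributions satisfying Assumption 2.1 for which:

- $\mathcal X=Q$, and on $Q$ the density has values in $[1/2,3/2]$ and $\alpha$-Hölder constant at most $A$;
- $G$ has a jointly measurable version on $\mathbb R^d$ with $\|G_\cdot(t)\|_{C^\beta}\le A$ for all $t\in\operatorname{supp}(\mu)$.

**Theorem 4.2** (Worst-case bias). *Let $d\ge3$, $0<\alpha\le1$, $0<\beta\le2$, and $\zeta=\min\{2,\,2\beta,\,\alpha+\beta,\,1+3\alpha\}$. Then*
$$n^{-\zeta/d}\lesssim\sup_{\mathcal P_{\alpha,\beta}}\big|\mathrm E[\hat T_n]-T\big|\lesssim\ell_n\,n^{-\zeta/d},$$
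*where $\ell_n=\log n$ if $\alpha+\beta=2$ and $\alpha\ge1/3$, and $\ell_n=1$ otherwise.*

We do not determine whether the logarithm is needed on that segment. This does not affect root-$n$ inference. For $d=3$, the worst-case bias is $o(n^{-1/2})$ if and only if $\beta>3/4$, $\alpha+\beta>3/2$, and $\alpha>1/6$.

## 5 Proofs

### 5.1 Proofs for Section 3

Throughout, $n\ge8$, $\varepsilon=n^{-1/d}$, and $Z=X_{N(1)}-X_1$. We use the elementary bounds
$$\omega_p(\bar h_{r'},r)\le\omega_p(h,r),\qquad \omega_p(h,\lambda r)\le(1+\lambda)\,\omega_p(h,r).$$
For bounded $h$, the function $\bar h_r$ is Lipschitz, and almost everywhere
$$\nabla\bar h_r(x)=\frac1{v_dr}\int_{\mathbb S^{d-1}}\xi\,h(x+r\xi)\,d\sigma(\xi)=\frac1{v_dr}\int_{\mathbb S^{d-1}}\xi\,\Delta_{r\xi}h(x)\,d\sigma(\xi).\tag{5.1}$$

With $s=nv_dr^d$, define
$$\phi_r(u)=(n-1)v_dr^d\{1-v_dr^d(u\vee\mathfrak p)\}_+^{n-2},\qquad K(r)=s(1+s)^2e^{-\mathfrak ps/2}.$$
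The number $K(r)$ bounds $\phi_r$ and its Lipschitz constant, and it bounds $|\phi_r''|$ on $(\mathfrak p,\infty)$. Since $K(\varepsilon\rho)$ does not depend on $n$,
$$\int_0^\infty K(r)\,r^{a-1}(1+r/\varepsilon)^{a'}dr\lesssim\varepsilon^a\qquad(a,a'\ge0).\tag{5.2}$$
For the same reason, dominated convergence gives
$$\int_0^\infty K(r)\,r\,\varpi(r)\,dr=o(\varepsilon^2)\quad\text{if $\varpi$ is bounded and }\varpi(0+)=0.\tag{5.3}$$

Write $r=\|z\|$. The joint density of $(X_1,Z)$ is $(n-1)f(x)f(x+z)\{1-v_dr^d\bar f_r(x)\}^{n-2}$. Where $f(x)f(x+z)>0$, Assumption 3.1(ii) gives $\bar f_r(x)\ge\mathfrak p$. The joint density therefore equals
$$q(x,z)=\frac{f(x)f(x+z)\,\phi_r(\bar f_r(x))}{v_dr^d}.\tag{5.4}$$
In particular, $\|Z\|$ has density $O(K(r)/r)$, and $\mathrm E\|Z\|^a\lesssim\varepsilon^a$ for each $a>0$.

The first lemma is the source of the exponent $1/3$. Its left side contains two increments, and its right side contains three.

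**Lemma 5.1** (Cubic cancellation). *Let $h:\mathbb R^d\to\mathbb R$ and $W:\mathbb R^d\to\mathbb R^d$ be bounded and measurable, with at least one of them integrable. Then*
$$\Big|\int(h-\bar h_r)\,W\cdot\nabla\bar h_r\,dx\Big|\le\frac d{2r}\sup_{\|y\|,\|z\|\le r}\int\|\Delta_{y+z}W(x)\|\,\{h(x+y)-h(x+z)\}^2dx .$$

**Lemma 5.2** (Mean displacement). *Suppose that Assumptions 2.1 and 3.1(ii) hold, and let $V$ be a bounded Lipschitz vector field. Put*
$$\Theta_r(u)=\int_0^ut\,\phi_r(t)\,dt,\qquad \Pi_r(V)=\int\phi_r(\bar f_r)(f-\bar f_r)\,V\cdot\nabla\bar f_r\,dx .$$
*Then*
$$\mathrm E[V(X_1)\cdot Z]=\int_0^\infty r\Big\{\Pi_r(V)-\int\Theta_r(\bar f_r)\operatorname{div}V\,dx\Big\}dr,\tag{5.5}$$
$$\int_0^\infty r|\Pi_r(V)|\,dr\lesssim\varepsilon\,\omega_3(f,\varepsilon)^3\|V\|_\infty+\varepsilon^2\omega_2(f,\varepsilon)^2\operatorname{Lip}(V).\tag{5.6}$$
*The constant depends only on $d$ and $\mathfrak p$.*

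**Proof of Theorem 3.1.** By Assumption 3.1(i), the field $\mathfrak A$ is bounded and Lipschitz, and Taylor's formula gives
$$L=\mathrm E[\mathfrak A(X_1)\cdot Z]+O(\varepsilon^2).$$
We have $\|\Theta_r(\bar f_r)\|_1\le K(r)\|\bar f_r\|_2^2\lesssim K(r)$. By (5.2), the divergence term in (5.5) thus contributes $O(\varepsilon^2)$. Since $\omega_2(f,\varepsilon)$ is bounded, (5.6) yields $|L|\lesssim\varepsilon^2+\varepsilon\,\omega_3(f,\varepsilon)^3$. Lemma 3.1 finishes the proof. ∎

The next lemma isolates the contribution of the continuous factor $g$. It needs no rate for the modulus of $g$, and we use it again for the lower bound.

**Lemma 5.3.** *Let $d\ge3$. Under Assumptions 2.1, 3.1 and 3.2,*
$$\mathrm E[\hat T_n]-T=\mathfrak C\varepsilon^2+6\int_0^\infty r\,\Pi_r^*\,dr+o(\varepsilon^2),\qquad \Pi_r^*=\int b^2\phi_r(\bar f_r)(g-\bar g_r)\,\mathfrak A\cdot\nabla\bar g_r\,dx .$$

**Proof of Theorem 3.2.** Write $\delta_r=\omega_\infty(g,r)$. Since $b\in BV(\mathbb R^d)$, we have $\omega_1(b,r)\lesssim r$, and hence $\omega_1(f,r)\lesssim r+\delta_r$. The integrable field $W=b^2\phi_r(\bar f_r)\mathfrak A$ therefore satisfies $\omega_1(W,2r)\lesssim K(r)(r+\delta_r)$. Lemma 5.1 with $h=g$ gives
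$$|\Pi_r^*|\lesssim K(r)\,(\delta_r^2+\delta_r^3/r).$$
The last factor is bounded and tends to zero with $r$. Now apply (5.3) and Lemma 5.3. ∎

### 5.2 Proofs for Section 4

All densities in this subsection have support $Q$ and values in $[1/2,3/2]$ there. They satisfy Assumption 3.1(ii) with some $\mathfrak p<1/2$ depending only on $d$.

The lower bounds use one family of responses. Given $m:\mathbb R^d\to[-1,1]$ with $\mathrm E[m(X)]=0$, let $Y$ have conditional density $1+m(X)(2t-1)$ on $[0,1]$. Then $\mu$ is uniform and $G_x(t)=1-t+m(x)t(1-t)$. Consequently,
$$\mathfrak A=\frac{\nabla(5m+m^2)}{60},\qquad L=\frac1{12}\mathrm E[\Delta_Zm(X_1)]+\frac1{30}\mathrm E[m(X_1)\Delta_Zm(X_1)].\tag{5.7}$$

We also put
$$j(\tau)=\frac1{v_d}\int_{B(0,1)}\cos(2\pi\tau w_1)\,dw .$$
Averaging over balls of radius $r$ multiplies $\cos(2\pi kx_1)$ and $\sin(2\pi kx_1)$ by $j(kr)$. We have $|j|\le1$ and $j(\tau)=1+O(\tau^2)$. Integrating first in $w_1$ shows that $|j(\tau)|\lesssim1/\tau$.

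**Lemma 5.4.** *For $0<\alpha\le1/3$, there is a bounded $\alpha$-Hölder function $\psi$ on $\mathbb R^d$, depending only on $x_1$, such that $\int_Q\psi=0$ and, for all $r>0$,*
$$\int_Q(\psi-\bar\psi_r)\,\partial_1\bar\psi_r\,dx=0,\qquad \int_Q\bar\psi_r(\psi-\bar\psi_r)\,\partial_1\bar\psi_r\,dx=-r^{3\alpha-1}\Sigma(r).$$
*Here $\Sigma$ is bounded and $\liminf_{r\downarrow0}\Sigma(r)>0$.*

**Proof of Theorem 4.1.**

**Step 1: Construct the distribution.** Let $0<\eta\le1$ satisfy $\eta\|\psi\|_\infty\le1/2$. Take $g=1+\eta\psi$, $b=\mathbb 1_Q$, and $f=gb$. On $Q$, set
$$m(x)=(25/4+x_1-\vartheta)^{1/2}-5/2 .$$
By the intermediate value theorem, some $\vartheta\in(0,1)$ gives $\mathrm E[m(X)]=0$. Since $|m|<1/4$ on $Q$, we may extend $m$ to a smooth, compactly supported function bounded by 1. All the assumptions then hold, as do (i) and (ii). By (5.7), $\mathfrak A=e_1/60$ on $Q$, where $e_1$ is the first coordinate vector.

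The upper bound in (iii) follows from Theorem 3.1. It remains to prove the lower bound.

**Step 2: Evaluate $\Pi_r^*$.** The constants in this step do not depend on $\eta$. We have
$$60\,\Pi_r^*=\eta^2\int_Q\phi_r(\bar f_r)(\psi-\bar\psi_r)\,\partial_1\bar\psi_r\,dx .$$
On $Q$, the functions $\bar f_r$ and $\bar g_r$ agree outside a strip of volume at most $2dr$. By (5.1), $|(\psi-\bar\psi_r)\partial_1\bar\psi_r|\lesssim r^{2\alpha-1}$. Replacing $\bar f_r$ by $\bar g_r$ therefore costs $O(K(r)r^{2\alpha})$.

Next write
$$\phi_r(\bar g_r)=\phi_r(1)+\eta\,\phi_r'(1)\,\bar\psi_r+\mathcal R_r .$$
The bound on $\phi_r''$ gives $|\mathcal R_r|\lesssim\eta^2K(r)$ and $|\Delta_y\mathcal R_r|\lesssim\eta^2K(r)\|y\|^\alpha$. Hence $W=\mathbb 1_Q\mathcal R_re_1$ satisfies $\omega_1(W,2r)\lesssim\eta^2K(r)(r^\alpha+r)$. Apply Lemma 5.4 to the first two terms, and Lemma 5.1 with $h=\psi$ to the third. Since $\phi_r'(1)\le0$, the result is
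$$60\,\Pi_r^*=\eta^3|\phi_r'(1)|\,r^{3\alpha-1}\Sigma(r)+O\big(K(r)\{\eta^4r^{3\alpha-1}+r^{2\alpha}\}\big).$$

**Step 3: Integrate over $r$.** For fixed $\rho$, we have $|\phi'_{\varepsilon\rho}(1)|\to s^2e^{-s}$ with $s=v_d\rho^d$, and $K(\varepsilon\rho)$ dominates this sequence. Fatou's lemma and (5.2) give constants $c,C>0$, independent of $\eta$, such that for all large $n$,
$$\int_0^\infty r\,\Pi_r^*\,dr\ge(c\eta^3-C\eta^4)\,\varepsilon^{1+3\alpha}-C\varepsilon^{2+2\alpha}.$$
Fix $\eta<c/C$. Since $1+3\alpha\le2$, Lemma 5.3 proves (iii). ∎

**Proof of Corollary 4.1.** Continuity of translation in $L^3$ gives $\omega_3(f,r)\to0$. In each case of (i), Theorem 3.1 therefore shows that the bias is $o(n^{-1/2})$. For (ii), extend $f|_{\mathcal X}$ to a bounded $\alpha$-Hölder function $g$, and apply Theorem 3.2 with $b=\mathbb 1_{\mathcal X}$. For (iii), use Theorem 4.1, noting that $(1+3\alpha)/d\le1/2$ exactly when $\alpha\le(d-2)/6$. Each conclusion now follows from Theorem 2.1. ∎

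**Proof of Theorem 4.2.** Since $n^{-1}=o(\varepsilon^\zeta)$, Lemma 3.1 allows us to work with $L$.

**Step 1: Decompose by frequency.** Let $H(x)=\int G_x(t)^2d\mu(t)$, so that $\|H\|_{C^\beta}\lesssim1$. Then
$$2L=\mathrm E[\Delta_ZH(X_1)]-\int\mathrm E\big[\{G_{X_{N(1)}}(t)-G_{X_1}(t)\}^2\big]d\mu(t).$$
The last term is $O(\varepsilon^{2(\beta\wedge1)})$.

Take the Littlewood–Paley decomposition $H=\sum_kH^{(k)}$ over $k=1,2,4,\ldots$ (Bahouri et al., 2011, Chapter 2). We need two of its standard properties. First, $\|\nabla^lH^{(k)}\|_\infty\lesssim k^{l-\beta}$ for $l=0,1,2$. Second, for $k\ge2$ we have $H^{(k)}=\chi_k*H^{(k)}$, where $\chi_k=k^d\chi(k\,\cdot)$ and $\chi$ is a fixed even Schwartz function with integral zero.

Put $\|u\|_*=\|u\|_1+\sup_{\delta>0}\delta^{-\alpha}\omega_1(u,\delta)$. Then $\|\chi_k*u\|_1\lesssim k^{-\alpha}\|u\|_*$. Moving the convolution onto $u$ gives, uniformly in $y$,
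$$\Big\|\int u(x)\,\nabla^lH^{(k)}(x+y)\,dx\Big\|\lesssim k^{l-\alpha-\beta}\|u\|_* .\tag{5.8}$$
For $k=1$, this bound is immediate. On $\mathcal P_{\alpha,\beta}$ we have $\|f\|_*\lesssim1$. By (5.4) and the bounds on $\phi_r$,
$$\|q(\cdot,z)\|_*\lesssim K(\|z\|)\,\|z\|^{-d},\qquad \|\Theta_r(\bar f_r)\|_*\lesssim K(r).\tag{5.9}$$

**Step 2: Prove the upper bound.** For $k>1/\varepsilon$, equations (5.2), (5.8) and (5.9) give $|\mathrm E[\Delta_ZH^{(k)}(X_1)]|\lesssim k^{-\alpha-\beta}$.

For $k\le1/\varepsilon$, write
$$\Delta_zH^{(k)}(x)=\nabla H^{(k)}(x)\cdot z+\int_0^1(1-\tau)\,z^\top\nabla^2H^{(k)}(x+\tau z)\,z\,d\tau .$$
The same three equations show that the remainder has expectation $O(\varepsilon^2k^{2-\alpha-\beta})$. They give the same bound for the divergence term of (5.5) with $V=\nabla H^{(k)}$. In (5.6), we use $\omega_2(f,\varepsilon)^2\lesssim\varepsilon^\alpha\le k^{-\alpha}$ and $\omega_3(f,\varepsilon)^3\lesssim\varepsilon^{3\alpha\wedge1}$. Altogether,
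$$|L|\lesssim\varepsilon^{2(\beta\wedge1)}+\varepsilon^{\alpha+\beta}+\sum_{k\le1/\varepsilon}\varepsilon^2k^{2-\alpha-\beta}+\sum_{k\le1/\varepsilon}\varepsilon^{1+(3\alpha\wedge1)}k^{1-\beta}.$$

The first dyadic sum is $O(\varepsilon^{2\wedge(\alpha+\beta)})$, with an extra factor $\log n$ when $\alpha+\beta=2$. That factor is absorbed by $\varepsilon^\zeta$ if $\alpha<1/3$. The second sum is $O(\varepsilon^{(1+3\alpha)\wedge2})$ if $\beta>1$. If $\beta\le1$, it is $O(\varepsilon^{\alpha+\beta})$, with an extra logarithm only at $\alpha=\beta=1$. Thus $|L|\lesssim\ell_n\varepsilon^\zeta$.

**Step 3: Attain the exponents $1+3\alpha$ and $2$.** If $\zeta=1+3\alpha<2$, use Theorem 4.1. If $\zeta=2$, take $f=\mathbb 1_Q$ and $m(x)=\cos(2\pi x_1)$. Then $\mathfrak A\cdot\nu=0$ on $\partial Q$, so Theorem 3.2 applies with $\mathfrak C=-3\kappa_d\int_Q\mathfrak E<0$.

**Step 4: Attain the exponents $2\beta$ and $\alpha+\beta$.** Fix $\lambda>0$, and let $k=\lceil\lambda/\varepsilon\rceil$ and $h(x)=\cos(2\pi kx_1)$. For $a\in\{0,k^{-\alpha}/2\}$, take
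$$f=(1+ah)\mathbb 1_Q,\qquad m=\pm\tfrac12k^{-\beta}(h-a/2).$$
These distributions belong to $\mathcal P_{\alpha,\beta}$. Changing the sign of $m$ reverses only the first term of $L$ in (5.7). For one of the two signs, $|L|$ is therefore the sum of the absolute values of the two terms.

If $x\in Q$ is farther than $r=\|z\|$ from $\partial Q$, then
$$v_dr^dq(x,z)=\{1+ah(x)\}\{1+ah(x+z)\}\,\phi_r\big(1+a\,j(kr)h(x)\big).\tag{5.10}$$
By (5.2), using this formula on all of $Q$ changes the expectation of a bounded function by $O(\varepsilon)$. Periodicity gives
$$\int_Q\Delta_zh=\int_Q\Delta_z(h^2)=0,\qquad \int_Qh\,\Delta_zh=-\sin^2(\pi kz_1).$$

For $a=0$, it follows that
$$\mathrm E[h(X_1)\Delta_Zh(X_1)]\to-\int e^{-v_d\|w\|^d}\sin^2(\pi\lambda w_1)\,dw<0 .$$
Hence $\sup|L|\gtrsim\varepsilon^{2\beta}$.

Now let $a=k^{-\alpha}/2$ with $\alpha<1$. Expand (5.10) to first order in $a$, with remainder $O(a^2K(r))$. The terms containing $\phi_r(1)$ integrate to zero against $\Delta_zh$. Since $a^2+\varepsilon=o(a)$,
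$$a^{-1}\mathrm E[\Delta_Zh(X_1)]\to\int v_d\|w\|^de^{-v_d\|w\|^d}\,j(\lambda\|w\|)\sin^2(\pi\lambda w_1)\,dw .$$
After division by $\lambda^2$, this integral has a positive limit as $\lambda\downarrow0$. A small fixed $\lambda$ therefore gives $\sup|L|\gtrsim\varepsilon^{\alpha+\beta}$. The case $\alpha=1$ is not needed, because then $\alpha+\beta\ge2\wedge2\beta$. ∎

## 6 Proofs of supporting lemmas

**Proof of Lemma 3.1.** Since $R_1\wedge R_{N(1)}=\sum_i\mathbb 1(Y_i\le Y_1\wedge Y_{N(1)})$,
$$\mathrm E[\hat T_n]=6\,\mathrm P(Y_2\le Y_1\wedge Y_{N(1)})-2+O(n^{-1}).$$
Deleting the second observation changes $N(1)$ with probability $1/(n-1)$. We may therefore replace $Y_2$ by a variable with law $\mu$ that is independent of the sample, at a cost of at most $2/(n-1)$. Conditioning on the covariates shows that the resulting probability is $\int\mathrm E[G_{X_1}(t)G_{X_{N(1)}}(t)]\,d\mu(t)$. Subtracting $T$ gives the claim. ∎

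**Proof of Lemma 5.1.** By (5.1),
$$(h-\bar h_r)\nabla\bar h_r=-\frac1{v_d^2r}\int_{\mathbb S^{d-1}}\int_{B(0,1)}\xi\,\Delta_{r\xi}h\,\Delta_{rw}h\,dw\,d\sigma(\xi).$$
Put $S(y,z)=\int W(x)\{h(x+y)-h(x+z)\}^2dx$. The identity $-2aa'=(a-a')^2-a^2-a'^2$ gives
$$\int(h-\bar h_r)\,W\cdot\nabla\bar h_r\,dx=\frac1{2v_d^2r}\iint\xi\cdot\{S(r\xi,rw)-S(r\xi,0)-S(0,rw)\}\,dw\,d\sigma(\xi).$$
The last term vanishes because $\int\xi\,d\sigma=0$. In the other two, the reflection $(\xi,w)\mapsto(-\xi,-w)$ allows us to replace $S(y,z)$ by $\{S(y,z)-S(-y,-z)\}/2$. Translating $x$ by $y+z$ in $S(-y,-z)$ shows that
$$S(-y,-z)-S(y,z)=\int\Delta_{y+z}W(x)\,\{h(x+y)-h(x+z)\}^2dx .$$
The bound follows from $\sigma(\mathbb S^{d-1})=dv_d$. ∎

**Proof of Lemma 5.2.** Use polar coordinates for $z$ in (5.4), and apply (5.1). This gives
$$\mathrm E[V(X_1)\cdot Z]=\int_0^\infty r\int f\,\phi_r(\bar f_r)\,V\cdot\nabla\bar f_r\,dx\,dr .$$
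Split $f=(f-\bar f_r)+\bar f_r$. The first part gives $\Pi_r(V)$, and the second gives $\int V\cdot\nabla\{\Theta_r(\bar f_r)\}\,dx$. The function $\Theta_r(\bar f_r)$ is Lipschitz with compact support, so integration by parts proves (5.5).

For $W=\phi_r(\bar f_r)V$ and $\|y\|\le2r$,
$$\|\Delta_yW\|\le K(r)\{\|V\|_\infty|\Delta_y\bar f_r|+2r\operatorname{Lip}(V)\}.$$
Lemma 5.1 and Hölder's inequality now yield
$$r|\Pi_r(V)|\lesssim K(r)\{\|V\|_\infty\,\omega_3(f,r)^3+r\operatorname{Lip}(V)\,\omega_2(f,r)^2\}.$$
Insert $\omega_p(f,r)\le(1+r/\varepsilon)\omega_p(f,\varepsilon)$ and use (5.2) to obtain (5.6). ∎

**Proof of Lemma 5.3.** We use three standard facts about $b\in BV(\mathbb R^d)$ and its finite derivative measure $Db$ (Ambrosio et al., 2000, Chapter 3, in particular Lemma 3.76 and Theorems 3.77 and 3.78).

(a) $\omega_1(b,r)\le r\,|Db|(\mathbb R^d)$.

(b) For $|Db|$-almost every $y$, the function $w\mapsto b(y+rw)$ converges in $L^1_{\rm loc}$ as $r\downarrow0$. The limit is constant if $y\notin J$. If $y\in J$, it equals $b^\pm(y)$ on $\{\pm w\cdot\nu(y)>0\}$.

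(c) The restriction of $Db$ to $J$ is $(b^+-b^-)\nu\,\mathcal H^{d-1}$.

For fixed $\rho>0$, put $s=v_d\rho^d$. The functions $\phi_{\varepsilon\rho}$ converge, uniformly on bounded sets, to $\varphi_\rho(u)=se^{-s(u\vee\mathfrak p)}$. A change of variables gives
$$\int_0^\infty\rho\,\varphi_\rho(u)\,d\rho=\kappa_d\,\Phi_{\mathfrak p}(u),\qquad \Phi_{\mathfrak p}(u)=(u\vee\mathfrak p)^{-1-2/d}.\tag{6.1}$$
In each limit below, the integrand in $\rho$ is dominated by a multiple of $\rho K(\varepsilon\rho)$, which is integrable and does not depend on $n$.

**Step 1: Analyze the second-order term.** Let $\varpi_t$ be the modulus of continuity of $\nabla_x^2G_x(t)$ on the convex hull of $\mathcal X$. By dominated convergence, the bounded function $\int\varpi_t(r)\,d\mu(t)$ tends to zero with $r$. Taylor's formula and (5.3) therefore give
$$L=\mathrm E[\mathfrak A(X_1)\cdot Z]+\tfrac12\mathrm E[Z^\top\mathfrak B(X_1)Z]+o(\varepsilon^2).\tag{6.2}$$
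Substitute $z=\varepsilon w$ in (5.4). Both $f(\cdot+\varepsilon w)$ and $\bar f_{\varepsilon\|w\|}$ converge to $f$ in $L^1$, and $f\ge\mathfrak p$ almost everywhere on $\mathcal X$. Hence
$$\varepsilon^{-2}\mathrm E[Z^\top\mathfrak B(X_1)Z]\to\iint w^\top\mathfrak B(x)w\,f(x)^2e^{-v_d\|w\|^df(x)}\,dw\,dx=\kappa_d\int f^{1-2/d}\operatorname{Tr}\mathfrak B\,dx.\tag{6.3}$$

**Step 2: Split the flux.** Use $\Delta_zf=g\Delta_zb+b\Delta_zg+\Delta_zg\,\Delta_zb$, together with (5.1) and (a). This gives
$$\nabla\bar f_r=g\nabla\bar b_r+b\nabla\bar g_r+\mathcal E_1,\qquad f-\bar f_r=b(g-\bar g_r)+\mathcal E_2,$$
where $\|\mathcal E_1\|_1\lesssim\omega_\infty(g,r)$ and $\|\mathcal E_2\|_1\lesssim r$. Also $\|\nabla\bar g_r\|_\infty\lesssim\omega_\infty(g,r)/r$. Thus
$$\Pi_r(\mathfrak A)=\Pi_r^J+\Pi_r^*+O\big(K(r)\,\omega_\infty(g,r)\big),\qquad \Pi_r^J=\int g\,\phi_r(\bar f_r)(f-\bar f_r)\,\mathfrak A\cdot\nabla\bar b_r\,dx .$$
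By (5.3), the error contributes $o(\varepsilon^2)$ to (5.5).

**Step 3: Analyze $\Pi_r^J$.** Since $\nabla\bar b_r(x)=Db(B(x,r))/(v_dr^d)$ almost everywhere, Fubini's theorem gives
$$\Pi_r^J=\int\Big\{\frac1{v_d}\int_{B(0,1)}\big[g\,\phi_r(\bar f_r)(f-\bar f_r)\mathfrak A\big](y+rw)\,dw\Big\}\cdot dDb(y).$$
The inner average is $O(K(r))$. Put $r=\varepsilon\rho$ and let $n\to\infty$. By (b), the average tends to zero at $|Db|$-almost every $y\notin J$.

At $y\in J$, we have $\bar f_r(y+rw)\to f^-+(f^+-f^-)U(w)$, where $U(w)$ is the fraction of $B(w,1)$ lying in $\{x:x\cdot\nu>0\}$. Let $w$ be uniform on $B(0,1)$. By symmetry, $U(w)$ is the distribution function of $w\cdot\nu$ evaluated at $w\cdot\nu$. It is therefore uniform on $[0,1]$, and it exceeds $1/2$ exactly when $w\cdot\nu>0$. Using (c), we conclude that
$$\Pi^J_{\varepsilon\rho}\to\int_J\Lambda(\varphi_\rho;f^-,f^+)\,\mathfrak A\cdot\nu\,d\mathcal H^{d-1},$$
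where
$$\Lambda(\varphi;a,a')=\int_a^{(a+a')/2}(a-u)\varphi(u)\,du+\int_{(a+a')/2}^{a'}(a'-u)\varphi(u)\,du .$$

**Step 4: Identify the constant.** The divergence term in (5.5) converges because $\bar f_r\to f$ in $L^1$. Together with (6.1) and Steps 2 and 3, this shows that
$$\frac1{\kappa_d\varepsilon^2}\Big\{\mathrm E[\mathfrak A(X_1)\cdot Z]-\int_0^\infty r\,\Pi_r^*\,dr\Big\}$$
converges to
$$-\int\Big(\int_0^{f(x)}u\,\Phi_{\mathfrak p}(u)\,du\Big)\operatorname{div}\mathfrak A(x)\,dx+\int_J\Lambda(\Phi_{\mathfrak p};f^-,f^+)\,\mathfrak A\cdot\nu\,d\mathcal H^{d-1}.\tag{6.4}$$

It remains to remove the truncation. Let $\mathfrak p_0$ be the original constant in Assumption 3.1(ii). The preceding argument applies to every $\mathfrak p\in(0,\mathfrak p_0]$, and we claim that (6.4) does not depend on this choice.

Since $\mathrm E[\mathfrak A(X_1)\cdot Z]$ does not involve $\mathfrak p$, it suffices to compare the values of $\Pi_r^*$ for $\mathfrak p$ and $\mathfrak p_0$. For $r\le\operatorname{diam}\mathcal X$, their integrands differ only where $b\ne0$ and $\bar f_r<\mathfrak p_0$. At almost every such point $x$, we have $x\notin\mathcal X$, and hence $g(x)=0$. On the other hand, $|g|\ge\mathfrak p_0/\|b\|_\infty$ on $\mathcal X$. By uniform continuity, these points stay a fixed positive distance from $\mathcal X$, so $\bar f_r=0$ there for small $r$. For such $r$, the two values of $\Pi_r^*$ therefore differ by a factor of size $O(K(r))$ times
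$$\int_{\{g=0\}}b^2(g-\bar g_r)\,\mathfrak A\cdot\nabla\bar g_r\,dx .$$

We may always arrange that this integral vanishes. Multiply $b$ by a smooth cutoff that equals 1 near $\mathcal X$ and vanishes on $\{g=0\}$. This changes neither $f$, nor $g$, nor $\mathfrak C$. **The factorization in Lemma 5.3 is understood to be normalized in this way, so that $b=0$ on $\{g=0\}$.** This loses nothing in Theorem 3.2, and it holds automatically in Theorem 4.1, where $g\ge1/2$. The two values of $\Pi_r^*$ then agree for small $r$, and (5.3) proves the claim.

Now let $\mathfrak p\downarrow0$ in (6.4). Since $d\ge3$, the inner integral in the first term converges uniformly to $\frac d{d-2}f^{1-2/d}$. The traces $f^\pm$ lie in $\{0\}\cup[\mathfrak p_0,\|f\|_\infty]$, and $u^{-2/d}$ is integrable at zero. Hence $|\Lambda(\Phi_{\mathfrak p};f^-,f^+)|\lesssim|f^+-f^-|$ uniformly in $\mathfrak p$, and this bound is integrable on $J$. Integration by parts gives
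$$\Lambda(u^{-1-2/d};a,a')=-\frac d2\,\mathfrak M(a,a').$$
Therefore (6.4) equals
$$-\frac d{d-2}\int f^{1-2/d}\operatorname{div}\mathfrak A\,dx-\frac d2\int_J\mathfrak M(f^-,f^+)\,\mathfrak A\cdot\nu\,d\mathcal H^{d-1}.$$
Combine this with (6.2), (6.3), the identity $\operatorname{Tr}\mathfrak B=\operatorname{div}\mathfrak A-\mathfrak E$, and Lemma 3.1. ∎

**Proof of Lemma 5.4.**

**Step 1: Establish a sign.** Let
$$F(\tau)=\tau^{1-3\alpha}j(\tau)\{j(\tau)-j(2\tau)\}.$$
This function is continuous on $(0,\infty)$, and $|F(\tau)|\lesssim\tau^2\wedge\tau^{-1}$. We have
$$2j(\tau)\{j(\tau)-j(2\tau)\}=\{j(\tau)-j(2\tau)\}^2+j(\tau)^2-j(2\tau)^2 .$$
Since $\alpha\le1/3$, every $\delta>0$ satisfies
$$\int_\delta^\infty\tau^{-3\alpha}j(2\tau)^2d\tau=2^{3\alpha-1}\int_{2\delta}^\infty\tau^{-3\alpha}j(\tau)^2d\tau\le\int_\delta^\infty\tau^{-3\alpha}j(\tau)^2d\tau .$$
Letting $\delta\downarrow0$ gives
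$$I:=\int_0^\infty F(\tau)\frac{d\tau}\tau\ge\frac12\int_0^\infty\tau^{-3\alpha}\{j(\tau)-j(2\tau)\}^2d\tau>0 .$$
The function $x\mapsto F(e^x)$ is continuous and $O(e^{-|x|})$. Its Riemann sums thus converge to $I$, uniformly over the position of the grid and the evaluation points. We may therefore fix $\theta>0$ such that
$$\sum_{i\in\mathbb Z}F(\tau_i)\ge\frac I{2\theta}\quad\text{whenever }r>0\text{ and }\tau_i\in[re^{\theta i},re^{\theta(i+1)})\text{ for all }i.\tag{6.5}$$

**Step 2: Choose the frequencies.** For $i\ge i_0$, choose integers $k_i\in[e^{\theta i},e^{\theta(i+1)})$ with $k_i\equiv1\pmod5$, so that no three distinct ones form an arithmetic progression. A greedy choice works when $i_0$ is large. At stage $i$, at most $i^2$ values are excluded, while the number of candidates grows exponentially. Define
$$\psi(x)=\sum_{i\ge i_0}k_i^{-\alpha}\{\cos(2\pi k_ix_1)+\sin(4\pi k_ix_1)\}.$$
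Then $\psi$ is bounded, $\int_Q\psi=0$, and
$$|\Delta_z\psi|\lesssim\sum_ik_i^{-\alpha}(1\wedge k_i\|z\|)\lesssim\|z\|^\alpha .$$
The series for $\partial_1\bar\psi_r$ converges absolutely because $|j(\tau)|\lesssim1/\tau$.

**Step 3: Compute the integrals.** The frequencies $k_i$ and $2k_i$ are all distinct. At each frequency, one of $\psi-\bar\psi_r$ and $\partial_1\bar\psi_r$ has a sine term and the other has a cosine term. This proves the first identity.

For the second, note that $\int_Q\bar\psi_r^2\,\partial_1\bar\psi_r=0$ by periodicity. In $\int_Q\psi\,\bar\psi_r\,\partial_1\bar\psi_r$, three frequencies contribute only if one is the sum of the other two. Reduction modulo 5 leaves only relations of the form $k_i+k_{i'}=2k_{i''}$, and these force $i=i'=i''$.

Write $j_1=j(k_ir)$ and $j_2=j(2k_ir)$. The mean over $u\in[0,2\pi]$ of
$$(\cos u+\sin2u)(j_1\cos u+j_2\sin2u)(-j_1\sin u+2j_2\cos2u)$$
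is $-j_1(j_1-j_2)/4$. Multiplying by $2\pi k_i^{1-3\alpha}$ and summing gives the second identity, with
$$\Sigma(r)=\frac\pi2\sum_{i\ge i_0}F(k_ir).$$
The bound on $F$ shows that $\Sigma$ is bounded. Finally, apply (6.5) with $\tau_i=k_ir$ for $i\ge i_0$ and $\tau_i=re^{\theta i}$ for $i<i_0$. The latter terms sum to $O(r^2)$, so $\liminf_{r\downarrow0}\Sigma(r)\ge\pi I/(4\theta)>0$. ∎
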